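# A Short Efficiency Proof for Rare-Event Simulation of Piecewise Linear Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the importance sampler of Bai, Huang, Lam and Zhao for the probability that a piecewise linear predictor with Gaussian input exceeds a high threshold $\gamma$. Their main theorem states that the second moment of the estimator, divided by its squared mean, grows at most polynomially in $\gamma$. We give a short proof that replaces Gaussian tail asymptotics and parametric quadratic programming by the volume of a single ball. The only external result it uses is that a polyhedron is the sum of a polytope and a cone. In dimension $d$ the proof gives the order $\gamma^d$, which cannot be improved. It also shows that the search for dominating points takes at most one step per linear piece.

## 1 Introduction

Safety assessment of a machine learning model often comes down to the probability that a random input drives the output above a critical level. When this probability is tiny, crude Monte Carlo rarely sees the event. Importance sampling (IS) addresses the problem by drawing inputs near the most likely failure scenarios, called dominating points, and reweighting by a likelihood ratio.

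Bai, Huang, Lam and Zhao [3] carried this out for Gaussian inputs and piecewise linear predictors, such as neural networks with rectified linear units. They locate the dominating points one at a time, discarding a half-space after each, and sample from a Gaussian mixture centered at these points. Their Theorem 1 says that the estimator is asymptotically optimal, with polynomially growing relative error.

Our aim is a simpler proof of that theorem. A classical calculation bounds the estimator from above by the number of dominating points times a constant multiple of the highest density on the rare-event set. The real task is to bound the probability from below by the same density, up to a polynomial factor, although the set changes shape with the threshold. We do this by placing a ball with radius of order $1/\gamma$ inside the set, within distance $O(1/\gamma)$ of its most likely point. The construction does not require knowing which constraints are active at that point, or how the point moves with $\gamma$.

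Section 2 discusses earlier arguments, and Section 3 fixes the setting. Section 4 recalls the algorithm and states the guarantees. Section 5 gives two examples that mark their limits. All proofs are in Section 6.

## 2 Related Work

Mixture IS over dominating points goes back to Sadowsky and Bucklew [8]. The likelihood ratio bound in Step 2 of our proof comes from that line of work and appears in [3] in the form we use.

The only earlier proof of the full theorem that we know is the one in [3]. It first adapts an exact Gaussian tail asymptotic of Hashorva and Hüsler [5], using a rescaling and dominated convergence. It then uses that the minimizer of a parametric quadratic program is eventually affine in $\gamma$, with a fixed active set. The active constraints are completed to a coordinate system, and two further minimization problems are introduced to compare the polyhedron locally with an orthant. Lemma 1 below replaces all of these steps. The final estimate in [3] also contains the number of dominating points, whose dependence on $\gamma$ is not examined there. We bound it in Step 1.

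Bounding a probability from below by the mass of a small set near its most likely point is a standard large deviations device. Its closest use to ours is by Arief et al. [1, Theorem 1]. They obtain polynomial relative error for coordinatewise monotone sets, which contain a cube at that point by assumption. Honnappa, Pasupathy and Jaiswal [6, Lemma 1] use a cone at the dominating point to obtain logarithmic asymptotics for dilations of a fixed convex set. The sets considered here need be neither monotone nor dilations of one set. Our contribution is to obtain the small set, uniformly in $\gamma$, from the polytope–cone decomposition.

Among other later studies, [4] treats piecewise linear predictors under an efficiency criterion not based on variance, and [7] finds sharp variance asymptotics for smooth event boundaries. Bai, Dieker and Lam [2] showed that the polynomial degree of the relative error can depend on the dimension. Example 1 is an instance of their observation.

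## 3 Problem Setting

### 3.1 Rare-Event Probability

Let $X\sim N(\mu,\Sigma)$ in $\mathbb R^d$, with $\Sigma$ positive definite and density $f$. For a predictor $g:\mathbb R^d\to\mathbb R$ and a threshold $\gamma$, write
$$
S=\{x:g(x)\ge\gamma\},\qquad p=P(X\in S),\qquad J(x)=\tfrac12(x-\mu)^T\Sigma^{-1}(x-\mu).
$$

**Definition 1.** The function $g$ is *piecewise linear with $m$ pieces* if $\mathbb R^d=Q_1\cup\dots\cup Q_m$ and $g$ agrees on each $Q_i$ with an affine function $\ell_i$. Each $Q_i$ is defined by finitely many strict or weak linear inequalities and has nonempty interior.

The proof in [3] works with closed polyhedral pieces and imposes no condition on their interiors. Definition 1 includes that case. Indeed, the union of the closed pieces with nonempty interior has an open complement of measure zero. That union is therefore all of $\mathbb R^d$, and the other pieces can be dropped. Definition 1 also allows $g$ to be discontinuous.

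### 3.2 Importance Sampling

Given a positive density $\tilde f$, draw $\tilde X\sim\tilde f$ and return
$$
Z=I(\tilde X\in S)\,L(\tilde X),\qquad L=f/\tilde f. \tag{1}
$$
Writing $\tilde E$ for expectation under $\tilde f$, we have $\tilde E[Z]=p$. The estimator is *asymptotically optimal* if
$$
\lim_{\gamma\to\infty}\frac{\log\tilde E[Z^2]}{\log\tilde E[Z]}=2. \tag{2}
$$

## 4 Efficiency of Importance Sampling via Sequential Cuts

For $a\in\mathbb R^d$ let $H(a)=\{x:(a-\mu)^T\Sigma^{-1}(x-a)\ge0\}$. The sampler of [3] is built as follows.

> **Algorithm 1** (Algorithms 1 and 2 of [3]).
>
> 1. Set $R_1=S$ and $j=1$.
> 2. While $R_j\neq\emptyset$: choose a minimizer $a_j$ of $J$ over the closure $\overline{R_j}$, set $R_{j+1}=R_j\setminus H(a_j)$, and increase $j$ by one.
> 3. With the points $a_1,\dots,a_r$ so obtained, let $\tilde f$ be the density of $\frac1r\sum_{j=1}^rN(a_j,\Sigma)$, and return (1).

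In [3] the minimum is taken over $R_j$ itself, where it need not be attained. Any minimizer over $R_j$ is also one over $\overline{R_j}$, so every run of the original procedure is a run of Algorithm 1. Ties may be broken arbitrarily.

The following statement contains Theorem 1 of [3].

**Theorem 1.** *Let $X\sim N(\mu,\Sigma)$, let $g$ be piecewise linear with $m$ pieces, and assume $p>0$ for every $\gamma$. Then Algorithm 1 stops with $r\le m$. There is a constant $\kappa$, depending only on $g,\mu,\Sigma$, such that for all sufficiently large $\gamma$,*
$$
L(x)\le\kappa\gamma^d p\quad\text{for all }x\in S,
\qquad\text{and}\qquad
\frac{\tilde E[Z^2]}{\tilde E[Z]^2}\le\kappa\gamma^d. \tag{3}
$$
*Moreover, $Z$ is asymptotically optimal.*

The two corollaries in [3] follow as well. The first gives the decay rate of the probability.

**Corollary 1.** *Under the assumptions of Theorem 1, $-\log p=J(a_1)+O(\log\gamma)$, and $J(a_1)\ge\delta\gamma^2$ for some $\delta>0$ and all large $\gamma$. In particular, $-\log p=(1+o(1))J(a_1)$.*

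The second concerns an input density $f=\sum_{s=1}^n\pi_sf_s$, where the $f_s$ are nondegenerate Gaussian densities and the weights $\pi_s$ are positive. Let $\tilde f_s$ be the density that Algorithm 1 produces for $f_s$, and put $\tilde f=\sum_s\pi_s\tilde f_s$.

**Corollary 2.** *For this mixture input, let $g$ be piecewise linear with $p>0$ for every $\gamma$. Then the estimator (1) satisfies (3) for some constant $\kappa$ and all large $\gamma$, and it is asymptotically optimal.*

## 5 Examples

The proofs do not depend on this section. In both examples $X$ is standard Gaussian, and $\bar\Phi$ is the standard normal tail function.

**Example 1 (The exponent $d$ is best possible).** Let $g(x)=\min_i x_i$ and $\gamma>0$. The algorithm returns the single point $(\gamma,\dots,\gamma)$. The coordinates factor, so
$$
\frac{\tilde E[Z^2]}{p^2}=\left(\frac{e^{\gamma^2}\bar\Phi(2\gamma)}{\bar\Phi(\gamma)^2}\right)^{d}\sim\Big(\frac\pi2\Big)^{d/2}\gamma^d .
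$$

**Example 2 (Discontinuous predictors need the interior condition).** In $\mathbb R^2$, let $g(x)=x_1$ if $x_2\ne0$, and $g(x)=2x_1$ if $x_2=0$. For $\gamma>0$ the algorithm returns the single point $(\gamma/2,0)$, and
$$
\frac{\tilde E[Z^2]}{p^2}=\frac{e^{\gamma^2/4}\bar\Phi(3\gamma/2)}{\bar\Phi(\gamma)^2}=e^{(1/8+o(1))\gamma^2}.
$$
Thus the theorem would be false if Definition 1 allowed $g$ to take exceptional values on a piece of measure zero.

## 6 Proofs of the Guarantees

We use the decomposition theorem for polyhedra [9, Corollary 7.1b]: *every nonempty closed polyhedron $Q\subset\mathbb R^d$ equals $K+C$, where $K$ is the convex hull of finitely many points and $C$ is a polyhedral convex cone.* In particular, $K$ is a bounded subset of $Q$, and $Q+C\subset Q$.

**Lemma 1.** *Let $X$ be standard Gaussian in $\mathbb R^d$. Let $Q$ be a closed polyhedron with nonempty interior, and let $\ell$ be an affine function that is unbounded above on $Q$. Put $Q(\gamma)=\{x\in Q:\ell(x)\ge\gamma\}$. There is $c>0$ such that*
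$$
P(X\in Q(\gamma))\ge c\,\gamma^{-d}e^{-\|a\|^2/2}\qquad\text{for all }\gamma\ge1\text{ and }a\in Q(\gamma).
$$

*Proof.* It suffices to treat the point $a$ of least norm in $Q(\gamma)$. Write $Q=K+C$. Since $\ell$ is bounded on $K$, it increases strictly in some direction $v\in C$. Sliding any ball in $Q$ far enough along $v$ gives a fixed ball $B\subset Q$ on which $\ell\ge\max_K\ell$. Sliding a further distance $O(\gamma)$ reaches $Q(\gamma)$. Hence there is a constant $M$, independent of $\gamma\ge 1$, with
$$
\|a\|\le M\gamma,\qquad \|b-k\|\le M\quad\text{for all }b\in B,\ k\in K.
$$

Write $a=k+w$ with $k\in K$ and $w\in C$. For $b\in B$, set
$$
y=a+\frac{b-k}{\gamma}=\Big[\Big(1-\frac1\gamma\Big)k+\frac1\gamma\, b\Big]+w .
$$
The bracket lies in $Q$ by convexity, so $y\in Q$. Also
$$
\ell(y)=\ell(a)+\frac{\ell(b)-\ell(k)}\gamma\ge\gamma,
\qquad
\|y\|^2\le\Big(\|a\|+\frac M\gamma\Big)^2\le\|a\|^2+3M^2 .
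$$
As $b$ ranges over $B$, the points $y$ therefore fill a ball in $Q(\gamma)$ of volume $\gamma^{-d}\operatorname{vol}(B)$. Integrating the density over this ball proves the claim with $c=(2\pi)^{-d/2}e^{-3M^2/2}\operatorname{vol}(B)$. ∎

*Proof of Theorem 1.* The change of variables $x\mapsto\Sigma^{-1/2}(x-\mu)$ preserves Definition 1, the steps of the algorithm and the likelihood ratio. So assume that $X$ is standard Gaussian and $J(x)=\|x\|^2/2$.

*Step 1: each cut removes a piece.* The set $R_j$ is the union of the convex sets $R_j\cap Q_i$. Hence $a_j$ lies in the closure of one of them, and it has least norm in that closure. First-order optimality gives $a_j^T(x-a_j)\ge0$ for every $x$ in this set $R_j\cap Q_i$. Thus $Q_i$ meets $R_j$ but not $R_{j+1}$. Since the sets $R_j$ decrease, $r\le m$.

*Step 2: the likelihood ratio is small.* The algorithm stops only when every $x\in S$ lies in some $H(a_j)$. For that $j$ we have $a_j^Tx\ge\|a_j\|^2$, and therefore
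$$
L(x)\le r\,e^{\|a_j\|^2/2-a_j^Tx}\le r\,e^{-\|a_j\|^2/2}\le m\,e^{-J(a_1)}. \tag{4}
$$

*Step 3: the probability is not much smaller.* For large $\gamma$, the set $S$ meets only pieces on which $g$ is unbounded above. The point $a_1$ lies in the closure of $S\cap Q_i$ for one such piece, so $a_1\in\overline{Q_i}$ and $\ell_i(a_1)\ge\gamma$. Apply Lemma 1 to $\ell_i$ and the polyhedron $\overline{Q_i}$, which differs from $Q_i$ by a null set. Taking the smallest $c$ over the finitely many such pieces gives the first inequality in
$$
c\,\gamma^{-d}e^{-J(a_1)}\le p\le m\,e^{-J(a_1)}. \tag{5}
$$
The second follows from $p=\tilde E[Z]$ and (4).

By (4) and (5), $L\le\kappa\gamma^dp$ on $S$, with $\kappa=m/c$. Hence
$$
p^2\le\tilde E[Z^2]\le\kappa\gamma^dp\,\tilde E[Z]=\kappa\gamma^dp^2, \tag{6}
$$
which proves (3). Finally, $\gamma\le\ell_i(a_1)=O(1+\|a_1\|)$, so $J(a_1)\ge\delta\gamma^2$ for some $\delta>0$ and all large $\gamma$. By (5), $\log\gamma=o(|\log p|)$, and taking logarithms in (6) gives (2). ∎

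*Proof of Corollary 1.* Take logarithms in (5) and use the bound $J(a_1)\ge\delta\gamma^2$ just proved. ∎

*Proof of Corollary 2.* Let $p_s=\int_Sf_s$ and $\pi_*=\min_s\pi_s$. Since $p>0$, the set $S$ has positive volume, so $0<p_s\le p/\pi_*$. Apply Theorem 1 to each component, and let $\kappa'$ be the largest of the resulting constants. For large $\gamma$,
$$
f_s\le(\kappa'/\pi_*)\,\gamma^dp\,\tilde f_s\quad\text{on }S.
$$
Multiplying by $\pi_s$ and summing over $s$ gives $L\le\kappa\gamma^dp$ on $S$, with $\kappa=\kappa'/\pi_*$. This yields (6), and hence (3). Since $p\le\max_sp_s$, Corollary 1 gives $\log\gamma=o(|\log p|)$, and (2) follows. ∎
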